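# The Price of Not Overreacting in Online Trend Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Against comparators whose second order path variational $\mathcal{TV}_1$ is at most one, the minimax dynamic regret under squared loss is $\tilde\Theta(n^{1/5})$. Algorithms with this rate extrapolate, and extrapolation magnifies errors in the data. We ask how much magnification is unavoidable. A forecaster has *gain* at most $1+\epsilon$ if moving every label by at most $\delta$ moves every forecast by at most $(1+\epsilon)\delta$. For scalar labels, we show that the minimax regret at this gain is $\tilde\Theta(n^{1/3}\wedge n^{1/5}\epsilon^{-2/5})$. For labels in any Euclidean space of dimension at least two, it is
$$n^{1/3}\wedge(n/\epsilon)^{1/4}\wedge n^{1/5}e^{\Theta(1/\sqrt\epsilon)}$$
up to logarithmic factors. The price of a small gain is therefore polynomial on the line and exponential in the plane, until it reaches the regret of a linear filter. The lower bounds cover all forecasters and rest on a rigidity property of nearly non-expansive maps. The upper bounds hold for adversarial labels and do not depend on the dimension.

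## 1 INTRODUCTION

Forecasting under squared loss is a basic instance of online convex optimization. In round $t\in[n]$ the learner announces $p_t\in\mathbb R^d$. An adversary then reveals a label $y_t$, and the learner pays $|y_t-p_t|^2$, where $|\cdot|$ is the Euclidean norm. The *dynamic regret* against a comparator sequence $w=w_{1:n}$ is
$$R_n(w)=\sum_{t=1}^n|y_t-p_t|^2-|y_t-w_t|^2 .$$
Write $Dw_t=w_{t+1}-w_t$ and $\|w\|_q=(\sum_t|w_t|^q)^{1/q}$. The second order path variational $\mathcal{TV}_1(w)=n\|D^2w\|_1$ is small for piecewise linear trends with few kinks.

Three exponents are attached to the class $\mathcal{TV}_1\le1$. The FLH-SIONS algorithm of Baby and Wang (2023) has the optimal regret $\tilde O(n^{1/5})$. Guarantees based on first differences give $\tilde O(n^{1/3})$ (Baby and Wang, 2021). Forecasters that are linear in the labels suffer $\Omega(n^{1/4})$ (Baby and Wang, 2020).

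**Extrapolation amplifies.** FLH-SIONS owes its rate to experts that fit lines. A fitted line gives negative weight to old labels. For least squares on a long window, the weights approach the profile $4-6x$ on $[0,1]$, whose absolute integral is $5/3$. Errors of size $\delta$ in the labels can thus move the forecast by about $5\delta/3$. Clipping controls the range of the forecast but leaves this sensitivity in place.

**Definition 1.** A forecaster is a sequence of maps $p_t=P_t(y_{1:t-1})$. Its *gain* is the least $\gamma$ such that, for all $t$ and all label sequences $y,y'$,
$$|P_t(y)-P_t(y')|\le\gamma\max_{s<t}|y_s-y'_s| .$$

**Why constrain the gain?** A moving average has gain one, and no forecaster that reproduces constants has less. The excess over one matters when forecasts are reused as data. Along a chain of $k$ forecasters the gain bounds multiply, which calls for $\epsilon=O(1/k)$. If the labels respond to the forecasts through $y_t=ap_t+x_t$, the usual contraction argument needs $|a|(1+\epsilon)<1$.

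**Central question and summary of results.**

> *How much must a learner amplify errors in its data in order to enjoy the fast rate against $\mathcal{TV}_1$?*

The table gives the minimax regret against $\mathcal{TV}_1\le1$ at gain $1+\epsilon$, for large $n$ and up to logarithmic factors. The threshold $\epsilon_*$ is of order $1/\log^2n$.

| Excess gain | $d=1$ | every $d\ge2$ |
|---|---|---|
| $0\le\epsilon\le n^{-1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| $n^{-1/3}\le\epsilon\le\epsilon_*$ | $n^{1/5}\epsilon^{-2/5}$ | $(n/\epsilon)^{1/4}$ |
| $\epsilon_*<\epsilon\le1/4$ | $n^{1/5}$ | $n^{1/5}e^{\Theta(1/\sqrt\epsilon)}$ |

- Amplification is necessary. At gain one the regret is $\Omega(n^{1/3})$ even against straight lines, where FLH-SIONS has polylogarithmic regret.
- Scalar forecasters can retain their advantage over linear filters with a polynomially small excess gain. Vector forecasters cannot. For $\epsilon\le\epsilon_*$, a linear filter is optimal among all of them up to logarithmic factors.
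- Every fixed $\epsilon>0$ permits regret $\tilde O(n^{1/5})$ in every dimension, through an explicit algorithm.

## 2 RELATED WORK

The closest work is Baby and Wang (2023), which brought $\mathcal{TV}_1$ to adversarial online learning. Wang, Zhao and Zhou (2026) obtain near-optimal rates for differences of every order with proper algorithms. Li et al. (2026) sharpen the dimension dependence for first order path length. To our knowledge, this literature neither constrains nor bounds the gain. The gap between linear and nonlinear estimators goes back to Donoho and Johnstone (1998). Chakraborty, Luo and Barber (2026) study minimax estimation under stability to replacing one observation. Our constraint moves all observations at once, by amounts that may be arbitrarily small.

Related obstructions are known in other fields. Monotone schemes for conservation laws are at most first order accurate (Godunov, 1959; Harten, Hyman and Lax, 1976). Demand forecasting amplifies variability along supply chains (Lee, Padmanabhan and Whang, 1997). Vehicle chains amplify disturbances, even under nonlinear control (Farnam and Sarlette, 2018). These results motivate our question, but they do not give regret bounds. Our rigidity lemma is in the spirit of John (1961), who showed that the derivative of a near-isometry can rotate only slowly across scales.

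The algorithm borrows the separation of level and slope from Holt (1957). It borrows the comparison of averages over nested windows from Lepski (1990) and Goldenshluger and Nemirovski (1997). Kapralov and Panigrahy (2011) also combine time scales through soft decisions in adversarial prediction. Our bound for exponential smoothing is of a standard type; compare Koolen et al. (2015).

## 3 THE ALGORITHM

We estimate the slope on a long window, subtract the resulting trend, and pass what remains to a *level forecaster* $Q$ with a short memory $L$. A slope estimated over $M$ rounds moves by $O(\delta/M)$ when the labels move by $\delta$. It is extrapolated for about $L$ rounds, so it adds $O(L/M)$ to the gain.

> **DETREND$(Q,M)$**
>
> 1. Put $(\mathsf Sy)_t=M^{-2}\sum_{i=0}^{M-1}(y_{t-i}-y_{t-M-i})$ for $2M\le t<n$, and $(\mathsf Sy)_t=0$ for $t<2M$.
> 2. Put $v_t=\sum_{s<t}(\mathsf Sy)_s$ and play $p_t=v_t+Q_t(y-v)$.

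We use two level forecasters. The first is linear.

> **EMA$(L)$**
>
> Play $p_1=0$ and $p_{t+1}=p_t+\eta_t(y_t-p_t)$, where $\eta_t=\frac2{t+1}\vee\frac1L$.

The second must react quickly after a kink. It projects a coarse forecast onto a ball around a more recent average. A fixed radius amplifies some perturbations when $d\ge2$, because the projection treats radial and tangential directions differently. We therefore average over radii that span many scales.

For $\rho>0$ and $\omega\in(0,1]$, let $\tau>0$ have distribution function
$$F(s)=\sin^2\vartheta(s),\qquad\vartheta(s)=\frac\pi2\wedge\frac\omega2\log\Big(1+\frac{2s^2}{\omega\rho^2}\Big).$$
The *shrinkage with parameters* $(\rho,\omega)$ is $\phi(x)=\mathbb E(|x|-\tau)_+\,x/|x|$, with $\phi(0)=0$.

> **NEST$(L,\omega)$**, for $L$ a power of two
>
> 1. Cut the rounds into epochs of lengths $1,2,4,\dots,L,L,\dots$. The first epoch has *center* $0$. The center of any other epoch is the mean label of the previous one.
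> 2. Put $\omega_j=(4/5)^j\omega$ and $A_j=e^{3/\omega_j}$. An epoch of length $\ell_0$ is a block of level $0$. Cut each level $j$ block of length $\ell_j>1$ into $N_j=\ell_j\wedge2^{\lceil4\log_2A_{j+1}\rceil}$ consecutive children of equal length $\ell_{j+1}$. Stop at the level $j_*$ of single rounds.
> 3. Put $\rho_j=\kappa^{j_*-j}(\ell_0\ell_j)^{1/4}$, where $\kappa$ is the absolute constant fixed in Appendix A.2. Let $\phi_j$ be the shrinkage with parameters $(\rho_j,\omega_j)$.
> 4. In a level $j$ block with center $\mu$, the first child has center $\mu$. A child preceded within the block by $\ell\ge1$ labels of mean $\bar y$ has center $\mu+\phi_j(\ell(\bar y-\mu))/\ell$.
> 5. In round $t$, play the center of the block $\{t\}$.

## 4 MAIN RESULTS

We make two assumptions.

**A1.** Labels and comparators lie in the Euclidean unit ball of $\mathbb R^d$.

**A2.** We have $0\le\epsilon\le1/4$, and $n$ exceeds an absolute constant.

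Define
$$\mathcal R_d(n,C,\epsilon)=\inf_{\text{gain}\le1+\epsilon}\ \sup_y\ \sup_{\mathcal{TV}_1(w)\le C}R_n(w).$$
Throughout, $c$ and $K$ denote positive absolute constants whose values may change. The notation $\tilde O$ hides powers of $\log n$, and nothing hidden depends on $d$, $C$ or $\epsilon$. We read $1/0$ as $\infty$.

We state the lower bounds first. They are proved in Appendix B.

**Proposition 2.** *For all $d\ge1$ and $1\le C\le n^2$,*
$$\mathcal R_d(n,C,\epsilon)=\Omega\big((nC)^{1/3}\wedge n^{1/5}(C/\epsilon)^{2/5}\big).$$
*Against straight lines, $\mathcal R_d(n,0,\epsilon)=\Omega(n^{1/3}\wedge\epsilon^{-1})$.*

**Proposition 3.** *Let $d\ge2$ and $\epsilon_*=1/(512\log^2n)$. Then*
$$\mathcal R_d(n,1,\epsilon)\ge\begin{cases}c\,\big(n^{1/3}\wedge(n/\epsilon)^{1/4}\big)/\log^5n,&\epsilon\le\epsilon_*,\\[2pt] c\,n^{1/5}e^{c/\sqrt\epsilon},&\epsilon>\epsilon_*.\end{cases}$$

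The forecasters of Section 3 give the corresponding upper bounds, proved in Appendix A.

**Theorem 4.** *Let $1\le C\le n^2$ and $d\ge1$.*

*(a) $\mathcal R_1(n,C,\epsilon)=\tilde O\big((nC)^{1/3}\wedge n^{1/5}(C/\epsilon)^{2/5}\big)$.*

*(b) $\mathcal R_d(n,1,\epsilon)=O\big(n^{1/3}\wedge(n/\epsilon)^{1/4}\big)$, and a linear forecaster attains this bound.*

*(c) $\mathcal R_d(n,C,\epsilon)=\tilde O\big(n^{1/5}C^{2/5}e^{K/\sqrt\epsilon}\big)$.*

Comparing the bounds gives the table of Section 1 and the following threshold.

**Corollary 5.** *For a sequence $\epsilon_n$, the equality $\mathcal R_d(n,1,\epsilon_n)=n^{1/5+o(1)}$ holds*

- *for $d=1$, if and only if $\epsilon_n=n^{-o(1)}$;*
- *for $d\ge2$, if and only if $\epsilon_n\log^2n\to\infty$.*

**Remark 6.** Randomization does not help. If the gain bound holds for every random seed, then the mean forecast obeys the same bound. Its loss on any fixed label sequence is at most the expected loss of the randomized forecaster.

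**Remark 7.** It matters that the gain is Euclidean. Running the scalar algorithm in each coordinate keeps the scalar rate for fixed $d$, with gain $1+\epsilon$ in the maximum norm of $\mathbb R^d$. The norm inside $\mathcal{TV}_1$ is less important. The $\ell_1$ norm used by Baby and Wang (2023) gives a smaller class, and our hard instances are planar, so the same rates hold for it.

### 4.1 Proof summary

**A small gain forces a lag.** Consider a noisy ramp that has risen to height $r$ over $m$ rounds. Flatten its top at height $(1-4\beta)r$, where $\beta\ge\epsilon$. The flattened ramp can raise the forecast by at most $(1+\epsilon)(1-4\beta)r$. When $r^2\beta^3m$ is small, the two ramps are hard to tell apart. The forecast then lags the true ramp by order $\beta r$, which yields Proposition 2.

**In the plane, the lag persists across scales.** A nonlinear forecaster beats a linear one by shortening its lag on steep ramps. The cost of doing so is governed by the *deflection* of a symmetric matrix,
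$$\operatorname{dfl}(J)=\max_{|u|=1}\big(|Ju|-\langle Ju,u\rangle\big).$$
After averaging over rotations, the bias on a ramp with vector height $v$ has the form $\lambda(|v|)v$. Its Jacobian has eigenvalues $\lambda$ and $\lambda+r\lambda'$. For an accurate forecaster, the gain bounds the deflection of this Jacobian, and hence the gap between its eigenvalues. Roughly, $\sqrt\lambda$ can change by only $\sqrt\epsilon$ per unit of $\log r$ (Lemma 14). The relative lag on shallow ramps therefore survives on much steeper ones. On the line there is no tangential eigenvalue and no such restriction.

**NEST changes at the permitted speed.** The functions $\sqrt F$ and $\sqrt{1-F}$ are $\omega$-Lipschitz in $\log s$, so one shrinkage step adds $O(\omega^2)$ to the gain (Lemma 8). For adversarial labels, we must also pay for updating coarse centers only at block boundaries. Lemma 9 shows that the loss saved at the next level covers this delay. Lemma 11 absorbs the noise in the slope estimate by improving the comparator.

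## 5 CONCLUSION

The fast rate against second order path variationals requires amplification, and the amount needed differs sharply between scalar and vector labels. Our results concern squared loss, and the algorithms are tuned with knowledge of $n$ and $C$. We have not matched the constants in the exponent $\Theta(1/\sqrt\epsilon)$. It also remains open whether one can adapt to an unknown $C$ at the same gain, since aggregation over tunings may itself amplify perturbations.

## A Analysis

### A.1 Shrinkage and gain

Fix $(\rho,\omega)$ and put $T=\rho e^{2/\omega}$. For $s\ge0$ and $a\in[0,1]$,
$$c\big((s/\rho)^4\wedge\omega^2\big)\le F(s)\le(s/\rho)^4,\qquad F(as)\ge a^4F(s),\qquad F(T)=1.\tag{1}$$
The first two inequalities follow from $(x\wedge1)\log2\le\log(1+x)\le x$. The third holds because $\sqrt F$ is a concave function of $s^2$ that vanishes at zero.

Define $\Gamma(x)=\mathbb E(|x|-\tau)_+^2$ and $H(x)=|x|^2-\Gamma(x)$. Since $\frac14|x|^2F(|x|/2)\le\Gamma(x)\le|x|^2F(|x|)$,
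$$c|x|^2\big((|x|/\rho)^4\wedge\omega^2\big)\le\Gamma(x)\le|x|^6/\rho^4.\tag{2}$$
The function $H$ is an average of Huber functions with thresholds at most $T$. It is therefore $2T$-Lipschitz, and $H(0)=0$.

**Lemma 8 (gain).** *Let $Q$ be EMA$(L)$ or NEST$(L,\omega)$. Put $\gamma=1$ if $Q$ is EMA or $d=1$, and $\gamma=e^{6\omega^2}$ otherwise. Then $Q$ has gain at most $\gamma$, and DETREND$(Q,M)$ has gain at most $\gamma(1+4L/M)$.*

*Proof.* For $t\ge2$, both level forecasters commute with adding a constant vector to all labels. We show that, for $a,b\ge0$,
$$|y_s-y'_s|\le a+(t-s)b\ \text{ for all }s<t\quad\Longrightarrow\quad|Q_t(y)-Q_t(y')|\le\gamma(a+2Lb).\tag{3}$$

The EMA forecast is a fixed convex combination of past labels. Its mean lag satisfies $m_2=1$ and $m_{t+1}=1+(1-\eta_t)m_t$. Hence $m_t\le L$, and (3) follows.

For NEST, the Jacobian $J$ of $\phi$ at a point of norm $s$ is symmetric. Its radial eigenvalue is $F(s)$ and its tangential eigenvalue is $\bar F(s)=s^{-1}\int_0^sF$. Both lie in $[0,1]$, so $\phi$ is 1-Lipschitz.

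The map $(\mu,\bar y)\mapsto\mu+\phi(\ell(\bar y-\mu))/\ell$ has partial derivatives $I-J$ and $J$. With respect to the maximum of the two Euclidean norms, its derivative has norm
$$\max_{|u|=1}\big(|(I-J)u|+|Ju|\big)\le1+\operatorname{dfl}(J)+\operatorname{dfl}(I-J).$$
Both deflections vanish when $d=1$.

In general, suppose that a symmetric $J\ne0$ has all its eigenvalues in $\{\alpha,\alpha'\}\subset[0,\infty)$. Then $J^2+\alpha\alpha'I=(\alpha+\alpha')J$. For a unit vector $u$ and $x=|Ju|$, this gives the inequality of Shisha and Mond (1967):
$$|Ju|-\langle Ju,u\rangle=x-\frac{x^2+\alpha\alpha'}{\alpha+\alpha'}\le\frac{(\alpha-\alpha')^2}{4(\alpha+\alpha')}\le\frac12\big(\sqrt\alpha-\sqrt{\alpha'}\big)^2 .$$
Now $\bar F(s)=\mathbb EF(se^{-Y})$ for a standard exponential variable $Y$, and $\vartheta$ is $\omega$-Lipschitz in $\log s$. The triangle inequality in $L^2$ gives $|\sqrt{\bar F}-\sqrt F|\le\omega(\mathbb EY^2)^{1/2}=\sqrt2\,\omega$. The same bound holds for $1-\bar F$ and $1-F$. So each deflection is at most $\omega^2$.

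By induction over levels, NEST has gain at most $\prod_j(1+2\omega_j^2)\le e^{6\omega^2}$, and at most $1$ when $d=1$. For $t\ge2$, its forecast depends only on the last $2L$ labels and lies in their convex hull. This proves (3).

Finally, for $t\ge2$, DETREND plays $Q_t\big((y_s+v_t-v_s)_{s<t}\big)$. A perturbation of size $\delta$ moves the $s$-th argument by at most $\delta+2\delta(t-s)/M$. Apply (3). ∎

### A.2 Regret of the level forecasters

In the next lemma, primes refer to a second pair of parameters $(\rho',\omega')$.

**Lemma 9 (one level).** *There is an absolute constant $K_0\ge1$ with the following property. Suppose that $\rho\ge K_0(N^{1/4}\rho'\vee T'/\omega')$. For $X_1,\dots,X_N\in\mathbb R^d$, put $\Sigma_k=\sum_{i\le k}X_i$, $Z_1=X_1$ and $Z_{k+1}=X_{k+1}-\phi(\Sigma_k)/k$. Then*
$$\sum_{k=1}^NH'(Z_k)\le\sum_{k=1}^N\Big|X_k-\frac{\Sigma_N}N\Big|^2+\frac{H(\Sigma_N)}N .$$

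*Proof.* Let $\tau$ have distribution function $F$, and put
$$V_k=\min_a\Big\{\sum_{i\le k}|X_i-a|^2+2\tau|a|\Big\}=\sum_{i\le k}|X_i|^2-\frac{(|\Sigma_k|-\tau)_+^2}k .$$
The minimizer is $a_k=(|\Sigma_k|-\tau)_+\Sigma_k/(k|\Sigma_k|)$, so $\mathbb Ea_k=\phi(\Sigma_k)/k$. The right side of the lemma equals $\mathbb EV_N$.

By (1), $F(s)\le1\wedge(s/T')^4\le F'(s)$. Therefore $H'(Z_1)\le H(X_1)=\mathbb EV_1$. It remains to show that
$$H'(Z_{k+1})\le\mathbb E[V_{k+1}-V_k]\qquad(1\le k<N).\tag{4}$$

Write $s=|\Sigma_k|$, $z=|Z_{k+1}|$ and $Y=X_{k+1}-a_k$. Then $\mathbb EY=Z_{k+1}$, and
$$\nu:=\mathbb E|Y-Z_{k+1}|^2=\operatorname{Var}(s\wedge\tau)/k^2 .$$
By strong convexity, the objective defining $V_k$ is at least $V_k+k|a-a_k|^2$. Hence $V_{k+1}-V_k\ge\frac k{k+1}|Y|^2$, and the right side of (4) is at least $z^2/2$. Since $H'(Z_{k+1})\le2T'z$, this proves (4) when $z\ge4T'$. Assume from now on that $z<4T'$.

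We have $|\Sigma_{k+1}|\le2s+z$. On the event $\tau\ge2s+z$, both minimizers vanish and $V_{k+1}-V_k=|Y|^2$. On its complement we use $|Y|^2\le3z^2+\frac32|Y-Z_{k+1}|^2$. This gives
$$\mathbb E[V_{k+1}-V_k]\ge z^2+\nu-\frac{3z^2F(2s+z)+\frac32\nu}{k+1}\ge z^2-\Delta,\qquad\Delta:=\frac{3z^2F(2s+z)}k-\frac\nu4 .$$
So it suffices to prove that $\Delta\le\Gamma'(Z_{k+1})$.

We claim that $\Delta\le Kkz^6/\rho^4$. If $s\le z$, this is immediate from (1). If $s>z$, put $f=F(s)$, so that $F(2s+z)\le81f$. Choose $s_1<s_2\le s$ with $F(s_1)=f/32$ and $F(s_2)=f/2$. By (1), $s_1\le s_2/2$ and $s_2\ge\rho(f/2)^{1/4}$. Therefore
$$\operatorname{Var}(s\wedge\tau)\ge\mathbb P(\tau\le s_1)\,\mathbb P(\tau\ge s_2)\,(s_2-s_1)^2\ge c\rho^2f^{3/2}.$$
It follows that
$$\Delta\le\sup_{f\ge0}\Big\{\frac{243z^2f}k-\frac{c\rho^2f^{3/2}}{k^2}\Big\}\le\frac{Kkz^6}{\rho^4},$$
as claimed.

We also have $\Delta\le3z^2/k$. The geometric mean of the two bounds gives $\Delta\le Kz^4/\rho^2$. Using $k\le N$, $z<4T'$ and the hypothesis on $\rho$, we obtain
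$$\Delta\le\frac K{K_0^2}\,z^2\big((z/\rho')^4\wedge\omega'^2\big).$$
By (2), this is at most $\Gamma'(Z_{k+1})$ once $K_0$ is large enough. ∎

We fix $\kappa=e^2K_0$ in NEST. Detrended labels need not stay in the unit ball, so we use a weaker condition than A1. Call a pair $(y,w)$ *admissible* if, for all $s$ and $t$,
$$|y_1|\le1,\qquad|y_t-y_s|\le2+|t-s|/L,\qquad|y_t-w_t|\le4 .$$

**Lemma 10 (first order regret).** *Let $1\le L\le n$ and let $(y,w)$ be admissible.*

*(i) EMA satisfies $R_n(w)\le9n/L+18\log(n+1)+2L^2\|Dw\|_2^2$.*

*(ii) NEST satisfies $R_n(w)\le\Lambda\big(n/L+\sqrt L\,\|Dw\|_1\big)$, where $\Lambda=e^{K/\omega}\log^Kn$.*

*Proof of (i).* Put $r_t=y_t-p_t$, $x_t=p_t-w_t$ and $w_{n+1}=w_n$. The mean lag is at most $L$, so $|r_t|\le3$. Since $x_t+\eta_tr_t=x_{t+1}+Dw_t$, the regret in round $t$ equals
$$\frac{|x_t|^2-|x_{t+1}+Dw_t|^2}{\eta_t}+\eta_t|r_t|^2-|x_t|^2 .$$
This is at most
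$$\frac{|x_t|^2-|x_{t+1}|^2}{\eta_t}-|x_t|^2+\frac{|x_{t+1}|^2}2+2L^2|Dw_t|^2+9\eta_t .$$
Sum over $t$. Every $|x_t|^2$ receives a nonpositive coefficient, because $\eta_1=1$, $\eta_n\le1$ and $\eta_t^{-1}-\eta_{t-1}^{-1}\le1/2$.

*Proof of (ii).* Complete the last epoch with rounds in which $y_t=w_t=w_n$. This cannot decrease the regret, and it leaves $\|Dw\|_1$ unchanged. By the convex hull property, $|y_t-p_t|\le8$ in every round.

For an interval $I$, let $\bar y_I$ and $\bar w_I$ be the means on $I$, and let $\mathrm{tv}(I)$ be the total variation of $w$ within $I$. Write $\mu_I$ for the center of a block $I$.

Fix an epoch $E$. For $j<j_*$, let $H_j$ and $T_j$ correspond to $(\rho_j,\omega_j)$. At level $j_*$, which the algorithm does not use for shrinkage, take the parameters $(\rho_{j_*},1)$.

Consecutive levels satisfy the hypothesis of Lemma 9. Indeed, $\rho_j=\kappa N_j^{1/4}\rho_{j+1}$. If $j+1<j_*$, then $N_j^{1/4}\ge A_{j+1}$ and $A_{j+1}\rho_{j+1}\ge T_{j+1}/\omega_{j+1}$. If $j+1=j_*$, then $T_{j+1}=e^2\rho_{j+1}$.

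Summing over the level $j$ blocks $I$ of $E$, define
$$\Phi_j=\frac1{\ell_j}\sum_I\Big[H_j\Big(\sum_{t\in I}(y_t-\mu_I)\Big)-\Big|\sum_{t\in I}(y_t-w_t)\Big|^2\Big].$$
Since $\rho_{j_*}^4=\ell_0$, inequality (2) shows that the regret on $E$ is at most $\Phi_{j_*}+8^6$.

Let $I$ be a level $j$ block with children $I_1,\dots,I_{N_j}$. Put
$$X_k=\sum_{t\in I_k}(y_t-\mu_I),\qquad\tilde X_k=X_k-\sum_{t\in I_k}(w_t-\bar w_I).$$
Let $Z_k$ and $\tilde Z_k$ be the vectors that Lemma 9 associates with these two sequences. By step 4 of NEST, $Z_k=\sum_{t\in I_k}(y_t-\mu_{I_k})$. As $\phi_j$ is 1-Lipschitz, $|Z_k-\tilde Z_k|\le2\ell_{j+1}\mathrm{tv}(I)$.

The two sequences have the same sum. The squared deviations of the $\tilde X_k$ from their mean add up to
$$\sum_k\Big|\sum_{t\in I_k}(y_t-w_t)\Big|^2-\frac1{N_j}\Big|\sum_{t\in I}(y_t-w_t)\Big|^2 .$$
Apply Lemma 9 to $\tilde X$, use the Lipschitz bound on $H_{j+1}$, divide by $\ell_{j+1}$, and sum over $I$. We obtain
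$$\Phi_{j+1}\le\Phi_j+4N_jT_{j+1}\mathrm{tv}(E).$$

For $j<j_*$ we have $(\ell_0/\ell_j)^{1/4}\ge A_1\cdots A_j=A_{j+1}^4/A_0^5$ and $N_j\le2A_{j+1}^4$. Hence
$$N_jT_{j+1}\le N_j\rho_j\le2A_0^5\kappa^{j_*}\sqrt{\ell_0}.$$
The numbers $A_j$ grow doubly exponentially, so $j_*=O(\log\log n)$. There is thus a number $B=e^{K/\omega}\log^Kn$ such that both $\sum_j4N_jT_{j+1}$ and $T_0$ are at most $B\sqrt{|E|}$, in every epoch.

Put $\delta_E=|\bar y_E-\bar w_E|$. If $E$ has a predecessor $E^-$, then
$$\Phi_0\le2T_0|\bar y_E-\bar y_{E^-}|-|E|\delta_E^2\le2B\sqrt{|E|}\,\big(\delta_E+\delta_{E^-}+\mathrm{tv}(E^-\cup E)\big)-|E|\delta_E^2 .$$
The first epoch is a single round, with regret at most $1-\delta_E^2$. Epoch lengths at most double. So, in the sum over epochs, the terms involving a given $\delta_E$ contribute at most $5B\sqrt{|E|}\,\delta_E-|E|\delta_E^2\le7B^2$. There are at most $n/L+\log_2L+2$ epochs, and therefore
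$$R_n(w)\le(8^6+7B^2)(n/L+\log_2L+2)+5B\sqrt L\,\|Dw\|_1 .\qquad∎$$

### A.3 Detrending

**Lemma 11 (improved comparator).** *Assume A1 and $\mathcal{TV}_1(w)\le C$, with $C\ge1$. There are sequences $w',b,h$ such that $|y_t-w'_t|\le4$ for all $t$, $Dw'-\mathsf Sy=b+h$, and*
$$\|y-w'\|_2^2\le\|y-w\|_2^2-\frac{M^2}{16}\|h\|_2^2,\qquad\|b\|_\infty\le\frac{5C}n,\qquad\|b\|_1\le\frac{20MC}n .$$

*Proof.* The absolute row and column sums of $\mathsf S$ are at most $2/M$. The matrix $D\mathsf S^\top$ has at most three nonzero diagonals, with entries $-M^{-2}$, $2M^{-2}$ and $-M^{-2}$. Their operator norms on $\ell_2$ are therefore at most $2/M$ and $4/M^2$.

Put $\xi=y-w$ and $\alpha=M^2/4$, and define
$$w'=w+\alpha\mathsf S^\top\mathsf S\xi,\qquad b=(D-\mathsf S)w,\qquad h=(\alpha D\mathsf S^\top-I)\mathsf S\xi .$$
Then $|y_t-w'_t|\le4$, $Dw'-\mathsf Sy=b+h$ and $\|h\|_2\le2\|\mathsf S\xi\|_2$. Expanding the square gives $\|y-w'\|_2^2\le\|\xi\|_2^2-\alpha\|\mathsf S\xi\|_2^2$, which proves the first inequality.

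Every increment of $w$ is within $\|D^2w\|_1$ of the mean increment. Hence
$$|Dw_t|\le\frac2{n-1}+\frac Cn\le\frac{5C}n.\tag{5}$$
This bounds $b_t$ for $t<2M$. For $t\ge2M$, the vector $(\mathsf Sw)_t$ is an average of increments $Dw_s$ with $t-2M<s<t$. So $|b_t|\le\sum_{t-2M<s<t}|D^2w_s|$. Both bounds on $b$ follow. ∎

**Proof of Theorem 4.** We first treat the bounds that involve $\epsilon>0$. Take $M=\lceil12L/\epsilon\rceil$. For NEST, take $\omega=1$ in part (a) and $\omega=\sqrt{\epsilon/18}$ in part (c). By Lemma 8, the gain of DETREND is at most $e^{2\epsilon/3}\le1+\epsilon$.

The pair $(y-v,w'-v)$ is admissible, and $D(w'-v)=b+h$. For NEST, Lemmas 10 and 11 give
$$R_n(w)\le\Lambda\Big(\frac nL+\frac{20\sqrt LMC}n+\sqrt{Ln}\,\|h\|_2\Big)-\frac{M^2}{16}\|h\|_2^2\le K\Lambda^2\Big(\frac nL+\frac{L^{3/2}C}{\epsilon n}\Big).$$
The choice $L\asymp(n^2\epsilon/C)^{2/5}$ gives the second bound in (a), and also (c).

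For EMA with $C=1$, use $2L^2\|b+h\|_2^2\le4L^2\|b\|_1\|b\|_\infty+4L^2\|h\|_2^2$. The last term is absorbed because $M\ge8L$. Hence
$$R_n(w)\le K\Big(\frac nL+\log n+\frac{L^3}{\epsilon n^2}\Big).$$
The choice $L\asymp(n^3\epsilon)^{1/4}$ gives the second bound in (b). If either choice of $L$ is below one, the claimed bound is at least $n$ and the zero forecast suffices.

For the remaining bounds we omit detrending, so that the gain is one. By (5), EMA has regret $O(n/L+\log n+L^2/n)$ when $C=1$. This is $O(n^{1/3})$ for $L\asymp n^{2/3}$.

For (a), group the increments of $w$ into runs of length at most $m=\lceil n/\sqrt C\rceil$. The argument for (5), applied within each run, gives
$$\|Dw\|_1\le2\lceil n/m\rceil+mC/n=O(\sqrt C).$$
So NEST$(L,1)$ with $L\asymp(n^2/C)^{1/3}$ has regret $\tilde O((nC)^{1/3})$. ∎

## B Proofs of Propositions 2 and 3

We may take $d=1$ in Proposition 2 and $d=2$ in Proposition 3. Indeed, when the labels lie in a subspace, projecting the forecasts onto it increases neither the loss nor the gain. Fix a forecaster with gain at most $1+\epsilon$.

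Let $z,\xi_1,\dots,\xi_n\in\mathbb R^d$ have independent coordinates with density proportional to $\cos^2(4\pi x)$ on $[-1/8,1/8]$. This density is familiar from the van Trees inequality (Gill and Levit, 1995). We use
$$w_t=z+\theta_t,\qquad y_t=w_t+\xi_t,$$
where $\theta$ is independent of $(z,\xi)$ and $|\theta_t|\le1/4$. The labels stay well inside the unit ball, and
$$\mathbb ER_n(w)=\sum_t\mathbb E|p_t-w_t|^2.\tag{6}$$

**Lemma 12 (shifts).** *Let $X$ have independent coordinates with this density. For a bounded vector-valued function $G$ and a fixed vector $a$,*
$$|\mathbb EG(X+a)-\mathbb EG(X)|\le4\pi|a|\,\big(\|G(X+a)\|_{L^2}+\|G(X)\|_{L^2}\big).$$

*Proof.* Let $q$ and $q_a$ be the densities of $X$ and $X+a$. The partial derivatives of $\sqrt q$ are orthogonal in $L^2$, and each has norm $4\pi$. Hence $\|\sqrt{q_a}-\sqrt q\|_{L^2}\le4\pi|a|$. Write $q_a-q=(\sqrt{q_a}-\sqrt q)(\sqrt{q_a}+\sqrt q)$ and apply Cauchy–Schwarz. ∎

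### B.1 A single round on a ramp

Fix a round $t$, an integer $1\le m\le t$, and the values $\theta_s$ for $s\le t-m$. Put $g_s=(1-(t-s)/m)_+$ for $s\le t$. Let $\theta_s=g_sv$ for $t-m<s\le t$, where the vector $v$ is a parameter.

Write $\operatorname{err}(z,v)=z+v-p_t$ for the error in round $t$, suppressing its dependence on the noise. With $\zeta$ an independent uniform unit vector, define
$$\sigma(r)^2=\mathbb E|\operatorname{err}(z,r\zeta)|^2,\qquad\lambda(r)=\frac1r\,\mathbb E\langle\zeta,\operatorname{err}(z,r\zeta)\rangle .$$
The gain bound makes $\operatorname{err}$ 3-Lipschitz in each argument. Thus
$$r\lambda(r)\le\sigma(r)\le\sigma(0)+3r.\tag{7}$$

**Lemma 13 (lag).** *Let $0<\beta\le1/4$, $\beta\ge\epsilon$, $0<r\le1/4$ and $c_0=1/(256\pi)$.*

*(i) If $\sigma(r)+\beta r\le c_0/\sqrt{\beta m}$, then $\lambda(r)\ge2\beta$.*

*(ii) If $r^2\beta^3m\le c_0^2/4$, then $\sigma(r)\ge\beta r$.*

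*Proof.* Take $v=r\zeta$. Let $p^-$ be the forecast when $g$ is replaced by $g^-=g\wedge(1-4\beta)$, and let $p^0$ be the forecast when $g$ is replaced by zero. The gain bound gives $|p^--p^0|\le(1+\epsilon)(1-4\beta)r$. Since $\zeta$ is centered and independent of $(z,p^0)$,
$$\mathbb E\langle\zeta,z+r\zeta-p^-\rangle\ge(4\beta-\epsilon)r .$$

Before round $t$, the profiles $g$ and $g^-$ differ in at most $4\beta m$ places, each time by at most $4\beta$. So the labels differ by a shift of $\ell_2$ norm at most $8r\beta^{3/2}\sqrt m$, and $|p_t-p^-|\le8\beta r$. Apply Lemma 12 to the noise, conditionally on $(z,\zeta)$, and then average. This gives
$$\lambda(r)\ge4\beta-\epsilon-32\pi\beta^{3/2}\sqrt m\,\big(2\sigma(r)+8\beta r\big),$$
which proves (i).

For (ii), suppose that $\sigma(r)<\beta r$. Then (i) applies, and (7) gives $\sigma(r)\ge2\beta r$, a contradiction. ∎

**Lemma 14 (rigidity).** *Let $d=2$, $\beta>0$ and $0<r_0<r_1\le1/4$, with $U=\log(r_1/r_0)\ge1$. Put $\bar\sigma=U^{-1}\int_{r_0}^{r_1}\sigma(r)\,dr/r$. If $\lambda(r_0)\ge2\beta$ and $\lambda(r_1)\le\beta$, then*
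$$\beta\le64U^2(\epsilon+8\pi\bar\sigma).$$

*Proof.* Let $O$ be uniform on the orthogonal group of the plane, and put $\psi(v)=\mathbb E[O^\top\operatorname{err}(z,Ov)]$. This map commutes with rotations and reflections, so $\psi(v)=\lambda(|v|)v$. It is Lipschitz, so $\lambda$ is Lipschitz on $[r_0,r_1]$.

Take vectors $u,u'$ of a common small norm $\eta$. Compare the parameters $(z,v+u'-u)$ and $(z-u,v)$, with the same noise. In round $s$ the labels differ by $(1-g_s)u+g_su'$, which has norm at most $\eta$. The gain bound therefore gives
$$\big|u'-\operatorname{err}(z,v+u'-u)+\operatorname{err}(z-u,v)\big|\le(1+\epsilon)\eta .$$
Lemma 12, applied to a shift of $z$, gives
$$\big|\mathbb E\operatorname{err}(z-u,v)-\mathbb E\operatorname{err}(z,v)\big|\le4\pi\eta\,\big(2\|\operatorname{err}(z,v)\|_{L^2}+3\eta\big).$$
Apply both inequalities to $(Ov,Ou,Ou')$, multiply by $O^\top$, and average. With $r=|v|$ and $\epsilon_r=\epsilon+8\pi\sigma(r)$, we get
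$$|u'-\psi(v+u'-u)+\psi(v)|\le(1+\epsilon_r)\eta+O(\eta^2).$$

Suppose that $\lambda$ is differentiable at $r$, and put $\delta=r\lambda'(r)/2$. In the radial and tangential frame, the Jacobian of $\psi$ at $v$ is $J=\operatorname{diag}(\lambda+2\delta,\lambda)$. Letting $\eta\to0$ shows that
$$|(I-J)u'+Ju|\le1+\epsilon_r\quad\text{for all unit vectors }u,u'.$$
Take the inner product with $u'$ and maximize over $u$. The result is $\operatorname{dfl}(J)\le\epsilon_r$.

At $u'=(1,1)/\sqrt2$, this reads $\sqrt{(\lambda+\delta)^2+\delta^2}\le\lambda+\delta+\epsilon_r$. Squaring gives $(\delta-\epsilon_r)^2\le2\epsilon_r\lambda+2\epsilon_r^2$. Consequently, for almost every $r$ with $0\le\lambda(r)\le2\beta$,
$$|r\lambda'(r)|\le4\sqrt{\beta\epsilon_r}+6\epsilon_r .$$

On some subinterval of $[r_0,r_1]$, the function $\lambda$ passes from $2\beta$ to $\beta$ without leaving $[\beta,2\beta]$. Integrate over it with respect to $dr/r$ and apply Cauchy–Schwarz. With $\bar\epsilon=\epsilon+8\pi\bar\sigma$, this gives
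$$\beta\le4U\sqrt{\beta\bar\epsilon}+6U\bar\epsilon .$$
One of the two terms is at least $\beta/2$, and in either case $\beta\le64U^2\bar\epsilon$. ∎

### B.2 Proof of Proposition 2

For an integer $M\le n/2$, cut the horizon into $\lfloor n/2M\rfloor$ blocks of length $2M$, and put $\theta=0$ on the remainder. A *tent of peak $V$* takes the value $V\,(i\wedge(2M-i))/M$ in round $i$ of its block. It adds at most $4n|V|/M$ to $\mathcal{TV}_1$.

Call round $m$ of a block *rising* if $M/2\le m\le M$. There are at least $n/8$ rising rounds. Conditionally on the earlier tents, each is in the setting of Section B.1 with $v=Vm/M$.

For a small absolute constant $c_1$, put
$$\beta_0=(\sqrt C/n)^{1/3},\qquad\beta=\epsilon\vee\frac{\beta_0}4,\qquad h=c_1(\beta_0/\beta)^{6/5},\qquad M=\big\lceil n\sqrt{2h/C}\,\big\rceil .$$
Then $h\le6c_1\le1/4$, $M\le n/2$, and $h^2\beta^3M\le\sqrt2\,c_1^{5/2}+h^2\le c_0^2/4$.

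Give the blocks independent uniform peaks $\pm h$. Then $\mathcal{TV}_1(w)\le2n^2h/M^2\le C$. By Lemma 13(ii), each rising round contributes at least $(\beta h/2)^2$ to (6). Hence
$$\mathbb ER_n(w)\ge cn\beta^2h^2\ge cn^{1/5}(C/\beta)^{2/5},$$
which is the first claim.

For straight lines, put $\beta=\epsilon\vee n^{-1/3}/4$ and $h=c_1(n\beta^3)^{-1/2}$. Let $\theta_t=\pm ht/n$, with a single uniform sign. Apply Lemma 13(ii) with $m=t$ in every round $t\ge n/2$. This gives $\mathbb ER_n(w)\ge cn\beta^2h^2\ge c/\beta$. ∎

### B.3 Proof of Proposition 3

**Lemma 15.** *Let $0<\beta\le1/4$, $1\le A\le(n\beta^3)^{1/8}$ and $U=\log(A/\beta)$. If $\beta\ge128U^2\epsilon$, then*
$$\mathcal R_2(n,1,\epsilon)\ge c\,n^{1/5}(A/\beta)^{2/5}/U^4 .$$

*Proof.* Put $M_0=n^{4/5}\beta^{-3/5}A^{-2/5}$ and $k=n/(M_0A^2)$. The bound on $A$ gives $k\ge1$ and $n^{3/4}\le M_0\le n$. Take $M=\lfloor M_0/2\rfloor\ge M_0/4$. For a small absolute constant $c_1$, put
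$$h_0=\frac{c_1}{\sqrt{\beta M}},\qquad h_1=\frac{Ah_0}\beta\le2c_1\Big(\frac{AM_0}n\Big)^2\le2c_1 .$$

For each block, independently, draw a peak with uniform direction and with norm

- equal to $h_1$, with probability $1/(4A^2)$;
- log-uniform on $[h_0,h_1]$, with probability $1/(4A^2)$;
- equal to zero otherwise.

Call a block *live* if fewer than $2k$ earlier draws were nonzero. Use the drawn peak in live blocks and zero in the others. The expected number of nonzero draws is at most $k$, so each block is live with probability at least $1/2$. At most $3k$ tents are nonzero. Hence, surely,
$$\mathcal{TV}_1(w)\le12knh_1/M\le96c_1\le1 .$$

Fix a rising round $m$ of a block, and condition on earlier draws that leave the block live. Put $r_i=h_im/M$ for $i=0,1$, so that $\log(r_1/r_0)=U>1$. By Jensen's inequality, the conditional contribution of this round to (6) is at least
$$\frac{\sigma(0)^2}2+\frac{\sigma(r_1)^2+\bar\sigma^2}{4A^2}.\tag{8}$$
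We show that (8) is at least $cr_0^2/U^4$, by considering three cases.

1. If $\sigma(0)\ge r_0$, this is immediate.
2. If $\lambda(r_1)>\beta$, then (7) gives $\sigma(r_1)\ge\beta r_1=Ar_0$, which suffices.
3. Otherwise, (7) gives $\sigma(r_0)+\beta r_0\le5h_0\le c_0/\sqrt{\beta m}$. So $\lambda(r_0)\ge2\beta$ by Lemma 13(i). Lemma 14 and the hypothesis $\beta\ge128U^2\epsilon$ then give $\bar\sigma\ge c\beta/U^2$. This suffices because $\beta\ge\beta r_1=Ar_0$.

Since $r_0\ge h_0/2$, summing over the rising rounds yields
$$\mathbb ER_n(w)\ge\frac{cn}{\beta M_0U^4}=\frac{c\,n^{1/5}(A/\beta)^{2/5}}{U^4}.\qquad∎$$

To finish the proof of Proposition 3, suppose first that $\epsilon\le\epsilon_*$. Take
$$\beta=(128\,\epsilon\log^2n)\vee n^{-1/3},\qquad A=(n\beta^3)^{1/8}.$$
Then $\beta\le1/4$, $A\ge1$ and $A/\beta\le n^{1/3}$, so $U\le\log n$. Lemma 15 gives the lower bound $c(n/\beta)^{1/4}/\log^4n$, which implies the first case.

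Now suppose that $\epsilon>\epsilon_*$, and put $U=1/(8\sqrt{512\epsilon})\le\frac18\log n$. If $U<\log4$, then $\epsilon$ is bounded below by an absolute constant and Proposition 2 suffices. Otherwise, take $\beta=1/4$ and $A=e^U/4$. The hypotheses of Lemma 15 hold, and it gives
$$\mathcal R_2(n,1,\epsilon)\ge c\,n^{1/5}e^{2U/5}/U^4\ge c\,n^{1/5}e^{U/5}.$$
This is the second case. ∎
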